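# On the Convergence and Complexity of Mutual Reinforcement in Multi-Query Local Community Detection

Claude

*Autonomous unpublished manuscript*

***Abstract*—The memory-based random walk (MRW) of Bian et al. places a walker at each query node and lets similar walkers reinforce one another. The resulting links indicate which queries share a community. We ask how long these links can keep changing and whether their final state can be predicted. First, contrary to the convergence asserted for MRW, they can change forever. At parameter values used by its authors, any two adjacent queries in a triangle-free 38-regular graph are linked exactly at the odd steps. On weighted graphs with more queries, oscillation also occurs without a similarity threshold. Our main result is that MRW can simulate space-bounded computation on undirected weighted graphs when the number of queries is part of the input. Deciding convergence is PSPACE-hard. Approximating the limit is PSPACE-hard even when it is known to exist, and convergence can take exponentially many steps in the number of nodes. This holds for a range of fixed rational parameters, including every walk factor in [1/8, 1), reinforcement factor in (0, 1/2), and similarity threshold in (0, 0.01]. These results concern the full iteration, without its truncation heuristics. Finally, using the running maximum of each similarity restores convergence on every graph.**

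## I. Introduction

Random walks are a standard tool for finding the community around a query node [3], [4]. When several queries have unknown memberships, one must also decide which of them belong together. MRW [1], [2] handles both tasks in one iteration. Each walker takes a step with restart. Walkers whose score vectors have cosine similarity above a threshold θ are then *linked*, and each linked walker replaces a fraction γ of its vector by a weighted average of its partners' vectors.

The intended picture is that links strengthen themselves, so that the walkers soon settle into groups. Bian et al. prove convergence for one query. For several queries they assert convergence, without a further hypothesis, and defer the proof to a supplement [1, Sec. III-C]. This leaves a natural question: *how long can the walkers keep changing partners, and can the final grouping be predicted without running the process?*

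An example shows that the intended picture can fail. Take adjacent queries $q_1,q_2$ in the complete bipartite graph $K_{38,38}$. Set α = 0.2, γ = 0.3 and θ = 0.01, all values used or recommended in [1]. At odd steps the similarity exceeds 0.0104, and the walkers are linked. At even steps it is below 0.0096, and they are not. The score that the first walker gives to $q_2$ alternates between at least 0.24 and less than 0.006.

The reason is that reinforcement can lower similarity. Most of the similarity here comes from mass that steps from one query onto the other. Reinforcement moves part of that mass across early, and the next step carries it away.

We prove four results.

1. The example extends to every edge outside triangles in every unweighted regular graph whose degree lies in an explicit interval (Theorem 1).
2. The threshold is not the only cause. For θ = 0, every α, and every 0 < γ < 1/2, MRW oscillates on some weighted graph (Theorem 2).
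3. For fixed parameters satisfying condition (6), which requires θ > 0, convergence and the limit are PSPACE-hard to predict on weighted graphs with arbitrarily many queries. Convergence can take $2^{\Omega(|V|)}$ steps (Theorem 3).
4. If each pair of walkers remembers its largest past similarity, MRW always converges. For fixed parameters with θ > 0, it reaches tolerance ε with S ≥ 2 queries in $O(S\log S/\epsilon)$ steps (Theorem 4).

Section II reviews earlier work. Section III defines the model and gives the two counterexamples. Section IV proves the main result, Section V analyzes the modified algorithm, and Section VI concludes.

## II. Related Work

**Interacting random walks.** PageRank-Nibble [3] uses one walker, and the multi-walker chain [4] uses several walkers to find one community. MRW was introduced in [1] and has a journal version [2]. Our statements concern Equations (2)–(5) of [1] as printed. We have not examined the supplement to [1] or the text of [2]. A later model for multiple networks [5] also couples walkers by cosine similarity. It accumulates similarities with geometrically decaying weights, which forces the coupling to converge. Our variant in Section V also stores past similarities, but needs no decay factor for them.

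**Averaging over changing networks.** Repeated averaging converges if the stochastic matrices have positive diagonals, symmetric zero patterns, and nonzero entries bounded away from zero [6]. For θ > 0, the reinforcement matrices of MRW have these properties. Thus reinforcement alone converges, as does a walker alone, and the behavior found here comes from alternating the two. Chazelle [7] shows that general influence systems can be Turing-complete, whereas bidirectional ones approach a fixed point. His simulations use directed communication and specially designed interaction rules. In MRW the links are mutual, the rule is fixed, and only the graph and queries can be chosen.

**Boolean networks.** Synchronous threshold networks with symmetric weights have eventual period at most two [8]. For majority dynamics on directed graphs, convergence is PSPACE-complete [9]. Our Lemma 4 is the standard construction of a dual-rail circuit closed into a ring, as in [9]. The new steps are Lemmas 2 and 3, which obtain directed logic from an undirected graph and a symmetric similarity.

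TABLE I. SYMBOLS AND DEFINITIONS

| Symbol | Definition |
|---|---|
| $V,\mathbf W,\mathbf P$ | nodes, symmetric edge weights, transition matrix |
| $Q,q_i,\mathbf q_i,S$ | query set, a query, its indicator vector, number of queries |
| $\alpha,\beta,\gamma$ | walk factor, memory decay, reinforcement factor |
| $K,\theta,\epsilon$ | window length, similarity threshold, stopping tolerance |
| $\mathbf y_i^{(t)},\mathbf x_i^{(t)}$ | score vector before and after reinforcement |
| $\mathbf v_i^{(t)},\mathbf e_i^{(t)}$ | visiting history and key position vectors |
| $\hat{\mathbf R}^{(t)},\mathbf M^{(t)}$ | thresholded similarities and mixing matrix |

## III. The MRW Model and Its Convergence

We first recall the model and then give two ways in which it can oscillate. Table I collects the notation. All vectors are row vectors.

### A. Multi-Query MRW

Graphs are finite, connected, undirected and loopless, and $\mathbf P(u,v)=\mathbf W(u,v)/\sum_w\mathbf W(u,w)$. The queries are distinct nodes. Let $0<\alpha,\beta,\gamma<1$, $0\le\theta<1$ and $K\ge1$.

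Initially $\mathbf x_i^{(0)}=\mathbf v_i^{(0)}=\mathbf q_i$, and $\mathbf e_i^{(t)}=\mathbf q_i$ for $t\le0$. At time $t\ge1$, each walker computes

$$\mathbf y_i^{(t)}=\alpha\mathbf x_i^{(t-1)}\mathbf P+(1-\alpha)\mathbf v_i^{(t-1)}.\tag{1}$$

Walkers $i\ne j$ are linked if $\cos(\mathbf y_i^{(t)},\mathbf y_j^{(t)})>\theta$. In that case $\hat{\mathbf R}^{(t)}(i,j)$ is this cosine. All other entries of $\hat{\mathbf R}^{(t)}$ are zero.

If $i$ has no link, row $i$ of $\mathbf M^{(t)}$ is that of the identity. Otherwise $\mathbf M^{(t)}(i,i)=1-\gamma$, and $\mathbf M^{(t)}(i,j)=\gamma\hat{\mathbf R}^{(t)}(i,j)/\sum_k\hat{\mathbf R}^{(t)}(i,k)$ for $j\ne i$. All walkers are reinforced simultaneously:

$$\mathbf x_i^{(t)}=\sum_j\mathbf M^{(t)}(i,j)\,\mathbf y_j^{(t)}.\tag{2}$$

The *key positions* of walker $i$ are the nodes maximizing $\mathbf x_i^{(t)}$, and $\mathbf e_i^{(t)}$ is uniform on them. The history becomes

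$$\mathbf v_i^{(t)}=(1-\beta^{t-1})\mathbf v_i^{(t-1)}+\frac{\beta^{t-1}}K\sum_{k=1}^K\mathbf e_i^{(t+1-k)}.\tag{3}$$

MRW *converges* if every $\mathbf x_i^{(t)}$ has a limit. Its *stopping rule* is met when $\Delta_t=\max_i\|\mathbf x_i^{(t+1)}-\mathbf x_i^{(t)}\|_1<\epsilon$.

In our constructions the key positions never move, so the negative results hold for all β and K. The following lemma verifies this by induction.

*Lemma 1:* Let γ < 1/2. Suppose that, for each $i$, the node $q_i$ was the only key position of walker $i$ before time $t$. Suppose also that every vector $\alpha\mathbf x_j^{(t-1)}\mathbf P$ is less than $(1-2\gamma)(1-\alpha)$ at each query and less than $(1-\gamma)(1-\alpha)$ at each other node. Then $q_i$ is the only key position at time $t$, and $\mathbf v_i^{(t)}=\mathbf q_i$.

*Proof:* By (3), $\mathbf v_j^{(t-1)}=\mathbf q_j$. The restart terms therefore give $\mathbf x_i^{(t)}$ at least $(1-\gamma)(1-\alpha)$ at $q_i$, at most $\gamma(1-\alpha)$ at another query, and nothing elsewhere. After the walk terms are added, every node other than $q_i$ is still below $(1-\gamma)(1-\alpha)$. ■

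### B. Two Adjacent Queries

*Theorem 1:* Let $q_1q_2$ be an edge lying in no triangle of an unweighted $d$-regular graph, and let $Q=\{q_1,q_2\}$. Suppose that $\alpha/d<(1-\alpha)\min\{\gamma,1-2\gamma\}$ and

$$2\alpha(1-\gamma)+2\alpha^2\gamma(2-\gamma)+\frac{\alpha^3(4-3\alpha)}{(1-\alpha)^2}\ \le\ \theta d\ <\ 2\alpha-\theta\,\frac{\alpha^2(3-2\alpha)}{(1-\alpha)^2}.\tag{4}$$

Then the walkers are linked exactly at the odd times. Moreover, $\mathbf x_1^{(t)}(q_2)\ge\gamma(1-\alpha)$ for odd $t$ and $\mathbf x_1^{(t)}(q_2)\le\alpha/d$ for even $t$. In particular, MRW does not converge.

*Proof:* Every entry of $\mathbf P^k$, $k\ge1$, is at most $1/d$. Hence Lemma 1 applies at all times. Put $\mathbf M^{(0)}=\mathbf I$. Unrolling (1) and (2) gives

$$\mathbf y_i^{(t)}=\sum_{k=0}^t a_k\mathbf f_{i,k}\mathbf P^k,\qquad \mathbf f_{i,k}=\sum_j(\mathbf M^{(t-1)}\cdots\mathbf M^{(t-k)})(i,j)\,\mathbf q_j,$$

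where $a_k=(1-\alpha)\alpha^k$ for $k<t$ and $a_t=\alpha^t$. These coefficients sum to one. Since $\mathbf P$ is symmetric,

$$\langle\mathbf y_i^{(t)},\mathbf y_j^{(t)}\rangle=\sum_{k,l}a_ka_l\,\mathbf f_{i,k}\mathbf P^{k+l}\mathbf f_{j,l}^{\top}.$$

Each term with $k+l\ge1$ lies between $0$ and $a_ka_l/d$. We also have

$$\mathbf P(q_1,q_2)=\mathbf P^2(q_i,q_i)=1/d,\qquad \mathbf P(q_i,q_i)=\mathbf P^2(q_1,q_2)=0.$$

We determine the links by induction on $t$.

If $t$ is odd, then $\mathbf M^{(t-1)}=\mathbf I$ and $\mathbf f_{i,1}=\mathbf q_i$. Thus

$$\langle\mathbf y_1^{(t)},\mathbf y_2^{(t)}\rangle\ge\frac{2a_0a_1}d,\qquad \|\mathbf y_i^{(t)}\|_2^2\le a_0^2+\frac{1-a_0^2-2a_0a_1}d.$$

Since $a_1\ge\alpha(1-\alpha)$, the cosine is at least $2\alpha/\big(d+\alpha^2(3-2\alpha)/(1-\alpha)^2\big)$. By (4), this exceeds θ.

If $t$ is even, the walkers were linked at time $t-1$, and $\mathbf M^{(t-2)}=\mathbf I$. Hence $\mathbf f_{i,1}=\mathbf f_{i,2}=(1-\gamma)\mathbf q_i+\gamma\mathbf q_{3-i}$. Evaluating the terms with $k+l\le2$ and bounding the rest gives

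$$\begin{aligned}d\,\langle\mathbf y_1^{(t)},\mathbf y_2^{(t)}\rangle\le{}&2a_0a_1(1-\gamma)+2a_1^2\gamma(1-\gamma)+2a_0a_2\gamma\\&+1-a_0^2-2a_0a_1-a_1^2-2a_0a_2.\end{aligned}$$

Here $a_1=\alpha(1-\alpha)$. The right side decreases in $a_2$, and $a_2\ge\alpha^2(1-\alpha)$. It is therefore at most $(1-\alpha)^2$ times the left side of (4). Both norms are at least $1-\alpha$, so the cosine is at most θ.

The bounds on $\mathbf x_1^{(t)}(q_2)$ now follow from (1) and (2). ■

For α = 0.2 and γ = 0.3, condition (4) reads $0.3633\le\theta d<0.4-0.1625\theta$. It has integer solutions for every $0<\theta\le0.01$. At θ = 0.01 they are $d=37,38,39$.

The speed-up strategies of [1] freeze the similarities or stop at a prescribed time. In these examples, the link that they report depends on the parity of that time. In particular, the error from stopping early does not tend to zero, so the bound in [1, Theorem 2] does not hold for the reinforced iteration in general.

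### C. Reinforcement Without a Threshold

The preceding example uses the discontinuity at θ. The next one uses the normalization of the similarities.

*Theorem 2:* Let θ = 0, 0 < α < 1 and 0 < γ < 1/2. There is a weighted graph with $2+\lceil100/(\alpha\gamma^2)\rceil$ queries on which $\Delta_t\ge\gamma(1-\alpha)/3$ for all $t\ge1$.

*Proof:* Put $N=1+\lceil100/(\alpha\gamma^2)\rceil$ and $\Lambda=(N-1)\alpha\gamma^2\ge100$. Let $1/\eta$ be a large integer. Constants in $O(\cdot)$ depend only on α and γ.

The queries are a center $q_0$ and leaves $q_1,\dots,q_N$. The other nodes are a hub $w$ and a set $Z$ of size $\eta^{-4}$. For $i\ge1$ and distinct $z,z'\in Z$, the edges are as follows.

| Edge | $q_iq_0$ | $q_iz$ | $q_0w$ | $q_0z$ | $wz$ | $zz'$ |
|---|---|---|---|---|---|---|
| Weight | $\eta^2$ | $(1-\eta^2)\eta^4$ | $\eta^{-3}$ | $1-\eta$ | $\eta^{-4}$ | $\eta^{-4}$ |

For every probability vector $\mathbf x$,

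$$(\mathbf x\mathbf P)(q_0)=\eta^2\sum_{i\ge1}\mathbf x(q_i)+O(\eta^4),\qquad(\mathbf x\mathbf P)(w)=\eta\,\mathbf x(q_0)+O(\eta^4),$$

and all other entries of $\mathbf x\mathbf P$ are $O(\eta^4)$. Thus Lemma 1 always applies, $Z$ contributes $O(\eta^4)$ to each inner product, and $\|\mathbf y_i^{(t)}\|_2=1-\alpha+O(\eta^2)$.

Each leaf is always linked to the center, because both vectors are positive at $q_0$. By symmetry, $\mathbf M^{(t)}(i,0)=\gamma r_t$ with the same $r_t\in[0,1]$ for all leaves. Also $\mathbf x_i^{(t)}(q_j)=(1-\alpha)\mathbf M^{(t)}(i,j)+O(\eta^2)$ for all $i,j$. For a leaf $i$, we obtain

$$\begin{aligned}\mathbf y_i^{(t+1)}(q_0)&=\alpha(1-\alpha)(1-\gamma r_t)\eta^2+O(\eta^4),\\ \mathbf y_i^{(t+1)}(w)&=\alpha(1-\alpha)\gamma r_t\eta+O(\eta^3),\\ \mathbf y_0^{(t+1)}(w)&=\alpha(1-\alpha)(1-\gamma)\eta+O(\eta^3).\end{aligned}$$

Let $\phi(r)=1-\gamma r+\alpha\gamma(1-\gamma)r$, which lies in $[1/2,1]$ for $r\in[0,1]$. Up to $O(\eta^4)$, the cosine at time $t+1$ is $\alpha\phi(r_t)\eta^2$ between a leaf and the center, and $\alpha^2\gamma^2r_t^2\eta^2$ between two leaves. Therefore

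$$r_{t+1}=\frac{\phi(r_t)}{\phi(r_t)+\Lambda r_t^2}+O(\eta^2),\tag{5}$$

uniformly in $t$. At time 1 the two cosines are $\alpha\eta^2/(1-\alpha)+O(\eta^4)$ and $O(\eta^4)$, so $r_1=1-O(\eta^2)$.

Take η sufficiently small. If $r_t\ge1/2$, then (5) gives $r_{t+1}\le4/\Lambda+O(\eta^2)\le5/\Lambda$. If $r_t\le5/\Lambda$, then $\Lambda r_t^2\le1/4$, and $r_{t+1}\ge2/3-O(\eta^2)\ge1/2$. Thus $r_t$ alternates between at least $1/2$ and at most $1/20$. The claim follows from $\mathbf x_1^{(t)}(q_0)=\gamma(1-\alpha)r_t+O(\eta^2)$. ■

## IV. Complexity

We now show that the links can carry out a computation. We first reduce MRW to a finite process on link sets. We then make that process simulate NOR gates, and finally make the gates simulate a Turing machine.

Throughout this section, α, γ and θ are fixed rationals satisfying

$$0<\gamma<\frac12,\qquad0<\theta\le\frac13,\qquad\kappa:=\frac{\theta(1-\alpha)^2}{(1-\theta)\alpha^2}<\frac12.\tag{6}$$

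The last inequality holds whenever α ≥ 1/8 and θ ≤ 0.01. Write $g=\gamma(1-\alpha)$.

### A. Link Processes

For a set $L$ of links among $S$ walkers, let $\mathbf M_L$ be the mixing matrix obtained when all links in $L$ have equal similarity. Thus $\mathbf M_L(i,j)=\gamma/\deg_L(i)$ for $ij\in L$. Given a symmetric $S\times S$ matrix $\mathbf A$, define

$$\sigma_{ij}(L)=(\mathbf M_L\mathbf A)(i,j)+(\mathbf M_L\mathbf A)(j,i)-\theta\big[(\mathbf M_L\mathbf A)(i,i)+(\mathbf M_L\mathbf A)(j,j)\big]$$

for $i\ne j$. The *link process* with thresholds $\tau_1,\tau$ is

$$L_0=\emptyset,\qquad L_1=\{ij:\sigma_{ij}(L_0)>\tau_1\},\qquad L_t=\{ij:\sigma_{ij}(L_{t-1})>\tau\}\quad(t\ge2).$$

It has *margin* $\mu\in(0,1]$ if the two sides of each of these comparisons differ by at least μ. The separate first threshold will let us load an input.

The following lemma shows that MRW can follow such a process for all time.

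*Lemma 2:* Let $\mathbf A$ have zero diagonal and entries in $[0,2]$. Let $0\le\tau\le2\le\tau_1\le3$, and suppose that the link process has margin μ. Assume that these data are rational. One can construct in polynomial time a weighted graph with $S$ queries and $2S+O(1)$ nodes on which:

(a) the links of MRW at each time $t\ge1$ are exactly $L_t$;

(b) $|\mathbf x_i^{(t)}(q_j)-(1-\alpha)\mathbf M_{L_t}(i,j)|\le g/100$ for all $i\ne j$ and $t\ge0$;

(c) MRW converges if $L_t$ is eventually constant.

*Proof:* We give all walkers a common component that places every similarity close to θ. A small perturbation then decides which similarities exceed it.

Set

$$c=\frac{\tau_1-(1-\alpha)\tau}{2\alpha(1-\theta)},\qquad\omega=\frac{\mu}{CS^2},\qquad\eta=S\omega,$$

where $C$ is a sufficiently large integer constant. Constants in $O(\cdot)$ depend only on α, γ and θ, and not on $C$, $S$ or $t$. Note that $1\le c=O(1)$, $\eta\le1/C$ and $\eta^2=\omega\mu/C$. Put $\mathbf B(i,j)=\mathbf A(i,j)-c$, so that $|\mathbf B(i,j)|\le c$.

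*The graph.* Let $V=Q\cup Q'\cup Z$. Here $Q'$ is a copy of $Q$, and $Z$ consists of $m$ pairs of nodes, where $m$ is a constant with $1/(2m)<\kappa$. We choose a positive probability vector $\boldsymbol\pi$ that equals $c\omega$ on $Q\cup Q'$ and is constant on each pair. Define

$$H=\alpha^2\|\boldsymbol\pi\|_2^2+2\alpha(1-\alpha)c\omega,\qquad\theta_0=\frac H{H+(1-\alpha)^2}.$$

We require

$$\theta_0=\theta-\alpha(1-\theta)\omega\big(\tau-2c(1-\theta)\big)+O(\eta^2).\tag{7}$$

For this it suffices that $\|\boldsymbol\pi\|_2^2$ be within $\eta^2$ of a prescribed number $\kappa+O(\omega)$. Move the mass on $Z$ linearly from uniform on all of $Z$ to uniform on one pair. Then $\|\boldsymbol\pi\|_2^2$ moves, with bounded derivative, from $1/(2m)+O(\eta)$ to $1/2+O(\eta)$. Since $1/(2m)<\kappa<1/2$, bisection finds a suitable interior rational point in $O(\log(1/\eta))$ steps.

Define $\mathbf P(u,v)=\boldsymbol\pi(v)+\mathbf E(u,v)+\mathbf F(u,v)$. The only nonzero blocks of $\mathbf E$ and $\mathbf F$ are

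$$\mathbf E=\omega\begin{pmatrix}\mathbf B&-\mathbf B\\-\mathbf B&\mathbf B\end{pmatrix}\text{ on }Q\cup Q',\qquad\mathbf F=\boldsymbol\pi(z)\begin{pmatrix}-1&1\\1&-1\end{pmatrix}\text{ on each pair }\{z,z'\}.$$

(A similar doubling is used to accommodate signs in [7].) The matrix $\mathbf P$ is nonnegative, has zero diagonal, and has row sums one. The weights $\mathbf W(u,v)=\boldsymbol\pi(u)\mathbf P(u,v)$ are symmetric and have transition matrix $\mathbf P$. The graph is connected because every node of $Q\cup Q'$ is adjacent to all of $Z$.

*The score vectors.* We claim that the key positions stay at the queries and that

$$\mathbf y_i^{(t)}=\alpha\boldsymbol\pi+(1-\alpha)\mathbf q_i+\mathbf u_i^{(t)},\qquad\mathbf u_i^{(t)}=\alpha\mathbf x_i^{(t-1)}\mathbf E.\tag{8}$$

Inductively, every score vector is constant on each pair in $Z$, so $\mathbf F$ annihilates it. This gives (8). Each row of $\mathbf E$ has $\ell_1$ norm $O(\eta)$, so $\|\mathbf u_i^{(t)}\|_1=O(\eta)$. Hence $\alpha\mathbf x_i^{(t-1)}\mathbf P$ is $O(\eta)$ on $Q\cup Q'$. At $z\in Z$ it equals

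$$\alpha\boldsymbol\pi(z)\le\alpha\sqrt{\kappa/2}+O(\eta)\le(1-\alpha)/2+O(\eta),$$

where we used θ ≤ 1/3. Lemma 1 completes the induction.

*The similarities.* The vector $\mathbf u_i$ is supported on $Q\cup Q'$ and sums to zero, so it is orthogonal to $\boldsymbol\pi$. Omitting the time index, for $i\ne j$ we have

$$\begin{aligned}\langle\mathbf y_i,\mathbf y_j\rangle&=H+(1-\alpha)\big(\mathbf u_i(q_j)+\mathbf u_j(q_i)\big)+O(\eta^2),\\ \|\mathbf y_i\|_2^2&=H+(1-\alpha)^2+2(1-\alpha)\mathbf u_i(q_i)+O(\eta^2).\end{aligned}$$

Since $\theta_0=\theta+O(\eta)$, it follows that

$$\cos(\mathbf y_i,\mathbf y_j)=\theta_0+\frac{1-\theta}{1-\alpha}\Big[\mathbf u_i(q_j)+\mathbf u_j(q_i)-\theta\big(\mathbf u_i(q_i)+\mathbf u_j(q_j)\big)\Big]+O(\eta^2).\tag{9}$$

In particular, every cosine is $\theta+O(\eta)$. If the links at time $t\ge1$ are $L$, each row of $\mathbf M^{(t)}$ is therefore within $O(\eta)$ of the same row of $\mathbf M_L$ in $\ell_1$. Consequently,

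$$\Big\|\mathbf x_i^{(t)}-\alpha\boldsymbol\pi-(1-\alpha)\sum_j\mathbf M_L(i,j)\mathbf q_j\Big\|_1=O(\eta).\tag{10}$$

This bound is obtained afresh at each time, so errors do not accumulate.

*The links.* At time 1, $\mathbf u_i^{(1)}(q_j)=\alpha\omega(\mathbf A(i,j)-c)$. By (7), (9) and the definition of $c$,

$$\cos(\mathbf y_i^{(1)},\mathbf y_j^{(1)})-\theta=\frac{\alpha(1-\theta)}{1-\alpha}\,\omega\big(\sigma_{ij}(L_0)-\tau_1\big)+O(\eta^2).$$

Now suppose that the links at time $t\ge1$ are $L_t$. Since $\boldsymbol\pi\mathbf E=0$, (10) gives

$$\mathbf u_i^{(t+1)}(q_j)=\alpha(1-\alpha)\omega\big((\mathbf M_{L_t}\mathbf A)(i,j)-c\big)+O(\eta^2).$$

Substitution in (9) yields

$$\cos(\mathbf y_i^{(t+1)},\mathbf y_j^{(t+1)})-\theta=\alpha(1-\theta)\omega\big(\sigma_{ij}(L_t)-\tau\big)+O(\eta^2).$$

In both cases the main term has absolute value at least $\alpha(1-\theta)\omega\mu$, and the error is $O(\omega\mu/C)$. For large $C$, the main term determines the sign. This proves (a). Part (b) follows from (10) for $t\ge1$ and is immediate for $t=0$.

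*Convergence.* Consider times after the links have become constant, and let $D_t=\max_i\|\mathbf y_i^{(t+1)}-\mathbf y_i^{(t)}\|_1$. All these vectors have Euclidean norm at least $1-\alpha$, so each cosine changes by $O(D_t)$. Linked cosines exceed θ, so their relative changes are also $O(D_t)$. Thus each row of $\mathbf M^{(t)}$ changes by $O(D_t)$ in $\ell_1$, and $\Delta_t=O(D_t)$. By (8), $D_{t+1}=O(\eta)D_t\le D_t/2$ for large $C$. This proves (c). ■

### B. NOR Networks

A *NOR network* is a directed graph in which each node has in-degree at most two and out-degree zero or two. We require that it have no cycle of length at most four when directions are ignored. In particular, it has no loops, parallel arcs or opposite arcs.

Each node has a state $s_u(t)\in\{0,1\}$, and $s(1)$ is given. The state $s_u(t+1)$ is 1 exactly when no in-neighbor of $u$ has state 1 at time $t$.

We represent a node in state 1 by links to its out-neighbors. Each node also has two permanent partners, called *anchors*, which make it similar to those out-neighbors. An incoming link dilutes the anchors' share of the reinforcement and switches the outgoing links off. The two outgoing links support each other just enough to cancel the dilution that they cause themselves.

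*Lemma 3:* Given a NOR network with $n$ nodes and an initial state, one can construct in polynomial time a link process on $3n$ walkers that satisfies the hypotheses of Lemma 2 with constant margin. The walkers are the nodes $u$ and two anchors $u',u''$ for each node. For all $t\ge1$,

$$L_t=\{uu',uu'':u\text{ a node}\}\ \cup\ \{uv:u\to v,\ s_u(t)=1\}.\tag{11}$$

*Proof:* Let $\mathcal G$ be the undirected graph formed by all arcs and all anchor edges. It has maximum degree at most six and has no triangle or four-cycle. Define a symmetric matrix $\mathbf C$ whose only nonzero entries are:

- $\mathbf C(u',v)=\mathbf C(u'',v)=1$ for each arc $u\to v$;
- $\mathbf C(v,w)=2$ when $v,w$ are the two out-neighbors of a node;
- $\mathbf C(u',u'')=6$ for each node $u$.

Each of these pairs is nonadjacent in $\mathcal G$ and has a unique common neighbor. Put

$$b=\frac{1-2\gamma}{12},\qquad\delta=\frac{\gamma b}{30},\qquad\tau=2(1-\gamma)-2\theta\gamma+\frac9{10}\gamma b,\qquad\tau_1=2+\delta.$$

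Let $\mathbf A_0$ be the adjacency matrix of $\mathcal G$ plus $b\mathbf C$. Obtain $\mathbf A$ by adding δ at each pair in the right side of (11) for $t=1$. The bounds on $\mathbf A,\tau,\tau_1$ required by Lemma 2 hold.

We have $\sigma_{ij}(\emptyset)=2\mathbf A(i,j)$. This is $2+2\delta$ on the desired initial links and at most 2 elsewhere. Hence (11) holds at time 1, with margin δ.

Assume (11) at time $t$, and write $L=L_t$. We first compute σ using $\mathbf A_0$. Every walker has a link, and all links lie in $\mathcal G$. Thus $(\mathbf M_L\mathbf A_0)(i,i)=\gamma$.

If $ij$ is not an edge of $\mathcal G$, then $(\mathbf M_L\mathbf A_0)(i,j)\le6b+\gamma$, because all entries of $\mathbf A_0$ are at most one. Hence

$$\sigma_{ij}(L)\le1-2\theta\gamma\le\tau-3\delta.$$

If $ij$ is an edge, let $\rho(i,j)$ be the average of $\mathbf C(k,j)$ over the walkers $k$ linked to $i$. Since $\mathcal G$ has no triangle,

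$$\sigma_{ij}(L)-\tau=\gamma b\Big(\rho(i,j)+\rho(j,i)-\frac9{10}\Big).\tag{12}$$

Since $\mathcal G$ has no four-cycle, a term $\mathbf C(k,j)$ in this average can be nonzero only when each of $k,j$ is an anchor or out-neighbor of $i$.

For an anchor edge, $\rho(u,u')\ge6/\deg_L(u)\ge1$, and likewise for $u''$. So (12) is at least $3\delta$.

For an arc $u\to v$, we have $\rho(v,u)=0$. If $p$ in-neighbors of $u$ have state 1, then

$$\rho(u,v)=\frac{2+2s_u(t)}{2+2s_u(t)+p}.$$

This is 1 when $p=0$ and at most $4/5$ otherwise. Thus (12) is at least $3\delta$ when $s_u(t+1)=1$, and at most $-3\delta$ when $s_u(t+1)=0$.

Replacing $\mathbf A_0$ by $\mathbf A$ increases each entry of $\mathbf M_L\mathbf A_0$ by a number in $[0,\delta]$. It therefore changes each σ by at most $2\delta$. This proves (11) at time $t+1$, with margin δ. ■

The remaining reduction is standard (compare [9]). We include it to check the degree and cycle conditions. A halting configuration is regarded as its own successor.

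*Lemma 4:* Fix a deterministic one-tape Turing machine. Given an initial configuration on $n$ cells that the run never leaves, one can construct in polynomial time a NOR network with $O(n)$ nodes and an initial state with the following properties. For a constant $h$, designated nodes of out-degree two encode configuration $k$ at time $1+kh$. The network state is eventually constant if and only if the configuration is.

*Proof:* The content of a cell is its symbol, together with the machine state if the head is there. Use one indicator bit for each possible content of each cell, and store each bit with its complement.

The next content of a cell depends on three cells. One machine step is therefore computed by a circuit of constant depth and size $O(n)$ made of AND, OR and copy gates. No negation is needed because complements are available. By inserting copy gates, we may assume that fan-in and fan-out are at most two and that all wires join consecutive layers.

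Replace each layer by two NOR layers, using

$$a\vee b=\mathrm{NOR}(\mathrm{NOR}(a,b)),\qquad a\wedge b=\mathrm{NOR}(\mathrm{NOR}(a),\mathrm{NOR}(b)),\qquad a=\mathrm{NOR}(\mathrm{NOR}(a)).$$

Identify the output layer with the input layer. Replace every arc by a directed path of length three. This inserts two negations and makes every undirected cycle have length at least six. The result is a ring of layers $0,\dots,h-1$. Attach new sinks so that every ring node has out-degree two.

Initialize each layer with the values it takes when the circuit is evaluated on configuration 0. By induction, layer $\ell$ at time $t$ holds its values for configuration $\lceil(t-1-\ell)/h\rceil$. The sinks follow the ring with a delay of one step. Both claims follow, with layer 0 as the designated nodes. ■

### C. Hardness

*Theorem 3:* Fix rational α, γ, θ satisfying (6), any β and K, and a tolerance $0<\epsilon\le g/7$. The input is a connected undirected graph with rational weights, together with a set of queries.

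(i) It is PSPACE-hard to decide whether MRW converges. It is also PSPACE-hard to decide whether its stopping rule is ever met.

(ii) Under the promise that MRW converges, it is PSPACE-hard to distinguish $\lim_t\mathbf x_1^{(t)}(q_2)\ge g/7$ from $\lim_t\mathbf x_1^{(t)}(q_2)\le g/100$. It is also PSPACE-hard to decide whether walkers 1 and 2 are linked when the stopping rule is met.

(iii) There are arbitrarily large inputs on which MRW converges, but the stopping rule is first met after $2^{\Omega(|V|)}$ steps.

*Proof:* Apply Lemmas 4, 3 and 2, in that order, to a machine running on $n$ cells. This takes polynomial time and gives a graph with $O(n)$ nodes.

If $L_{t+1}\ne L_t$, some off-diagonal entry of $\mathbf M_{L_t}$ changes between zero and a value of at least $\gamma/6$. By Lemma 2(b),

$$\Delta_t\ge g/6-2g/100>g/7\ge\epsilon.$$

This case includes $t=0$. If instead $L_{t+1}=L_t$ with $t\ge1$, the link process is constant from then on, and MRW converges by Lemma 2(c).

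Thus the stopping rule can be met only when the links have reached their final state. By (11), the links determine the states of all nodes of out-degree two. Hence convergence and eventual stopping are both equivalent to the machine configuration being eventually constant.

For (i), take a polynomial-space machine deciding a PSPACE-complete language. Modify it to alternate between two configurations forever instead of rejecting. Then MRW converges, and stops, exactly on the accepted inputs.

For (ii), take a decider for the same language that always halts on the first cell after erasing it. Let $u$ be the designated node indicating that this cell is blank and carries the accepting state. Let $v$ be an out-neighbor of $u$, and number these two walkers 1 and 2. MRW converges on every resulting instance, and its final links contain $uv$ exactly when the machine accepts. Lemma 2(b) gives the stated gap.

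For (iii), take a binary counter that passes through $2^{\Omega(n)}$ distinct configurations on $n$ cells and then halts. ■

The margin in Lemma 3 is constant, so the edge weights need only $O(\log|V|)$ bits. For α = 0.2, γ = 0.3 and θ = 0.01, the theorem covers every tolerance up to 0.034, including the value $10^{-3}$ used in [1].

## V. A Convergent Algorithm

MRW remembers where each walker has been, but recomputes the similarities at every step. Giving the similarities a memory removes the oscillations. Form $\mathbf M^{(t)}$ as before, but from the matrix

$$\bar{\mathbf R}^{(t)}(i,j)=\max_{1\le s\le t}\hat{\mathbf R}^{(s)}(i,j).$$

Equations (1)–(3) are unchanged.

*Theorem 4:* The modified algorithm converges for every graph, query set and choice of parameters in Section III-A. If θ > 0, its stopping rule is met within $1+T/\epsilon$ steps, where

$$T=\frac2{1-\beta}+\frac{2+2\gamma S\big(1+\ln(S/\theta)\big)}{1-\alpha}.$$

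*Proof:* Fix a walker $i$, and let $\lambda_t\le S$ be the sum of row $i$ of $\bar{\mathbf R}^{(t)}$. When $\lambda_t$ first becomes positive, row $i$ of $\mathbf M^{(t)}$ changes by $2\gamma$ in $\ell_1$.

The entries of $\bar{\mathbf R}^{(t)}$ never decrease. At each later step, the new normalized row is therefore a convex combination of the old one, with weight $\lambda_t/\lambda_{t+1}$, and another probability vector. So row $i$ of $\mathbf M^{(t)}$ changes by at most

$$2\gamma(1-\lambda_t/\lambda_{t+1})\le2\gamma\ln(\lambda_{t+1}/\lambda_t).$$

These bounds telescope, and the total variation of the row is finite. If θ > 0, the first positive $\lambda_t$ exceeds θ, and the total is at most $2\gamma(1+\ln(S/\theta))$.

As in [1, Lemma 1], Equation (3) gives $\|\mathbf v_i^{(t)}-\mathbf v_i^{(t-1)}\|_1\le2\beta^{t-1}$. Hence, for $t\ge1$,

$$\Delta_t\le\alpha\Delta_{t-1}+2(1-\alpha)\beta^{t-1}+\sum_i\|\mathbf M^{(t+1)}(i,\cdot)-\mathbf M^{(t)}(i,\cdot)\|_1.$$

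Summing up to any finite time and using $\Delta_0\le2$ shows that $\sum_t\Delta_t<\infty$. This proves convergence. If θ > 0, the sum is at most $T$, so at most $T/\epsilon$ steps have $\Delta_t\ge\epsilon$. ■

**Complexity Analysis:** The modification adds $O(S^2)$ operations per step, which is dominated by the cost of computing the cosines. The bound on the number of steps does not depend on the graph. We have not evaluated the quality of the communities that this variant returns.

## VI. Conclusion

We studied how the links between MRW walkers evolve. They can alternate forever for two adjacent queries in an unweighted regular graph, and the scores can oscillate on weighted graphs even without a threshold. Under condition (6), with weighted graphs and arbitrarily many queries, the links can simulate space-bounded computation, and their outcome is PSPACE-hard to predict. Keeping the running maximum of each similarity restores convergence. Whether the hardness persists for θ = 0, for unweighted graphs, or for a bounded number of queries remains open.
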